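# Layers of Composite Sorting: An Exact Count for Normal Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** With concave costs of skill gaps, the assignment of workers to jobs splits into layers. Boerma, Tsyvinski, Wang, and Zhang show that a layer holds at most $n+m-1$ pairs when workers and jobs follow mixtures of $n$ and $m$ univariate normal distributions. We replace this bound by the exact maximum over all means and variances, for every choice of mixing weights and every layer. With $n$ equally weighted components on each side, the maximum at height $a$ is $\lceil n(1-|a|)\rceil$ rather than $2n-1$. For arbitrary weights, the maximum over all heights is $\min\{n+m-1,Q\}$, where $Q\le\infty$ is the least common denominator of the weights. We also describe all layers jointly. Up to an arbitrarily small error, the possible patterns of excess supply are those generated by weighted trees on the components. For patterns with the most sign changes, trees with positive links correspond one-to-one to mixtures, up to an affine change of skills.

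**JEL-Codes:** C78, C61, J01

## 1 Introduction

Assignment models in the tradition of Becker (1973) are best understood when output is supermodular or submodular. Boerma, Tsyvinski, Wang, and Zhang (2025), henceforth BTWZ, study a technology that is neither, because mismatch has a concave cost. Their problem separates into layers, one for each height of the difference $H=F-G$ between the worker and job distribution functions. Their main result (Theorem 1) is that no layer has more than $n+m-1$ pairs if $F$ and $G$ are mixtures of $n$ and $m$ normal distributions.

This bound is the same for all layers and ignores the mixing weights. It leaves open how many pairs a given layer can actually hold, and which combinations of layers can occur.

Our main result (Theorem 1) answers the first question. For any weights and any height $a$ with $0<|a|<1$, it gives the largest number of pairs over all means and variances as the value of a finite combinatorial problem. The value has a closed form in three leading cases.

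1. For almost all weights it is $n_a+m_a-1$. Here $n_a$ and $m_a$ count the lightest worker and job components needed to reach mass $1-|a|$.
2. With $n$ equally weighted components on each side it is $\lceil n(1-|a|)\rceil$.
3. For all weights, its maximum over heights is $\min\{n+m-1,Q\}$, where $Q\le\infty$ is the least common denominator of the weights.

Thus $n+m-1$ cannot be lowered if only $n$ and $m$ are known, and our bound cannot be lowered if the weights and the height are known as well.

Our second result (Theorem 2) concerns all layers together. We show that the successive masses of excess workers and excess jobs can always be read off a walk around a weighted tree whose vertices are the components. Conversely, every such tree is realized by normal mixtures. It is realized exactly if its links carry positive mass, and to any accuracy otherwise. When excess supply has the largest possible number of sign changes, the trees parametrize the means and variances up to a common affine change.

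**Related Literature.** Layering goes back to Aggarwal et al. (1995), and concave transport on the line is developed by McCann (1999) and Delon, Salomon, and Sobolevski (2012). BTWZ derive their theorem from the fact that a combination of $N$ normal densities changes sign at most $2N-2$ times. For distinct variances this fact is in Kalai, Moitra, and Valiant (2010). We borrow from both papers the device of adding components in order of decreasing variance. When all variances are equal, classical variation diminution (Karlin, 1968) already bounds crossings through partial sums of the weights. To our knowledge, the exact dependence on the weights with unrestricted variances is new.

Several ingredients have precedents. That diffusion only simplifies a graph underlies the lap number of Matano (1982), and Witkin (1983) arranges the zeros of a smoothed signal in a tree. The condition $n+m-1\le Q$ for a weighted bipartite tree with prescribed vertex weights is due to Boccara (1982) and Zannier (1995). We use the exchange argument for it given by Pakovich and Zvonkin (2014). Theorem 2 follows the continuity method used to parametrize polynomials by critical values (Davis, 1957) and rational functions by planar diagrams (Eremenko and Gabrielov, 2002). Lemma 4(b) is a normal counterpart of zero bounds of Duan (2026) and Oliveira (2026) for inverse powers of quadratics.

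## 2 Model

### 2.1 Environment

Workers have skills $x\in\mathbb R$ with distribution function $F$, and jobs have difficulties $z\in\mathbb R$ with distribution function $G$. A planner couples the two to minimize the expected cost of mismatch. The cost is zero at $x=z$ and is increasing and concave in the gap on either side.

Throughout, $F$ is a mixture of $n$ normal distributions and $G$ is a mixture of $m$. There are $N=n+m$ *components*. Component $v$ has weight $w_v>0$, mean $\mu_v$, variance $\sigma_v^2>0$, distribution function $\Phi_v$, and density $\varphi_v$. Its sign $\varepsilon_v$ is $+1$ on the worker side and $-1$ on the job side. The weights on each side sum to one. For a set $S$ of components, $w(S)$ is its total weight, and $S^+$ and $S^-$ are its worker and job components.

In the terminology of BTWZ, the measure of underqualification and the excess skill supply are
$$H=F-G=\sum_v\varepsilon_vw_v\Phi_v,\qquad h=H'.$$

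### 2.2 Layers

An optimal assignment is obtained by pairing the common part of $F$ and $G$ perfectly and then solving one problem for each height $a$ (BTWZ, Section 4.1). In that problem, workers sit where $H$ crosses $a$ upward and jobs sit where it crosses downward. For $a\ne0$, the number of pairs in the layer is therefore
$$\kappa(a)=\tfrac12\times\text{the number of sign changes of }H-a,$$
with zero values discarded.

BTWZ also discretize $F$ and $G$ on a grid $s_1<\dots<s_M$. The discretized difference takes the successive values $0,H(s_1),\dots,H(s_{M-1}),0$, and a layer is an open interval of heights between two adjacent values in its range. Since $H$ tends to zero at $\pm\infty$, a discretized layer containing the height $a$ has at most $\kappa(a)$ pairs. Equality holds for a grid made of points that exhibit all sign changes of $H-a$, followed by one more point.

## 3 Why Weights Matter

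An informal example shows the mechanism. A component that is much narrower than the others inserts a nearly vertical move into the graph of $H$. Let the worker weights be $(\frac12,\frac12)$ and the job weights be $(\frac13,\frac23)$. Place the first worker component far to the left. Put the second inside the heavy job component, and put the light job component inside the second worker component. With suitable positions, $H$ runs approximately through
$$0,\ \tfrac12,\ \tfrac16,\ \tfrac5{12},\ \tfrac1{12},\ \tfrac13,\ 0.$$
The layer at height $\frac14$ has three pairs, which is the BTWZ bound.

Now let all four weights be $\frac12$. An inserted move shifts everything to its right by $\frac12$. It preserves the existing crossings of the set $\frac14+\frac12\mathbb Z$ and adds one. Four moves give four crossings, so this construction yields at most two pairs. The next section shows that components of comparable width never do better than nested moves.

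## 4 Characterizing the Number of Pairs

Section 4.1 reduces normal mixtures to piecewise linear paths, and Section 4.2 gives the exact count. All proofs are in the Appendix.

### 4.1 Necessary Conditions

**Definition 1.** A *nested path* on a set of components is a continuous function $W$ on a compact interval that is cut into finitely many pieces, each labelled by a component, such that:

1. $W$ has slope $\varepsilon_v$ on the pieces labelled $v$, and these pieces have total length $w_v$;
2. no two distinct labels occur in the order $u,v,u,v$, consecutively or not.

Cutting a nested path at any time and splicing in one piece of length $w_v$ for a new component $v$ gives another nested path. We call this an *insertion*.

**Lemma 1.** *Reduction to Nested Paths.* For any $x_1<\dots<x_r$ and $\eta>0$, there are a nested path $W$ on all $N$ components, built by insertions and starting at height zero, and times $t_1\le\dots\le t_r$ such that $|W(t_k)-H(x_k)|<\eta$ for all $k$.

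The means and variances do not appear in Definition 1, so the lemma restricts $H$ through the weights alone.

### 4.2 Characterization

To cross a height repeatedly, components from opposite sides must offset each other. The next definition records how.

**Definition 2.** A *netting* is a set $S$ of components, arranged as a rooted forest with parents and children on opposite sides, whose *residuals*
$$r_v=w_v-\sum_{u\text{ child of }v}r_u \tag{1}$$
are all strictly positive. Its *size* is $|S|$ and its *volume* is $\sum_{v\in S}r_v$. The empty netting is allowed.

Reaching height $a$ uses mass $|a|$ on each side, which leaves $1-|a|$ for offsetting. Define
$$K(a)=1+\max\{\,|S| : S\text{ is a netting of volume less than }1-|a|\,\}.$$

**Theorem 1.** *Exact Number of Pairs.* Fix the mixing weights and a height $a$ with $0<|a|<1$. Then $\kappa(a)\le K(a)$ for all means and variances, with equality for some means and variances. The bound also holds for every discretized layer containing $a$, and it is attained on some grid.

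The formula can be evaluated directly in the main cases. Let $n_a$ be the least $k$ such that the $k$ smallest worker weights sum to at least $1-|a|$, and define $m_a$ likewise for jobs. Let $Q$ be the least positive integer such that every $Qw_v$ is an integer, with $Q=\infty$ if there is none.

**Corollary 1.** Let $0<|a|<1$.

1. $K(a)\le n_a+m_a-1$. Equality holds if no nonempty proper set of worker components has the same weight as a set of job components.
2. If $Q<\infty$, then $K(a)\le\lceil Q(1-|a|)\rceil$. Equality holds if all weights on one side equal $1/Q$.
3. For all weights, $\max_aK(a)=\min\{n+m-1,Q\}$.

Since $n_a\le n$ and $m_a\le m$, part 1 contains Theorem 1 of BTWZ. Its equality condition excludes only finitely many hyperplanes of weights. In the first example of Section 3, the maximum is three pairs for $|a|<\frac12$, two for $\frac12\le|a|<\frac23$, and one for $|a|\ge\frac23$.

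With rational weights, layers at different heights also share one budget.

**Corollary 2.** If $Q<\infty$ and $Qa$ is not an integer, then $\sum_{j\in\mathbb Z}\kappa(a+j/Q)\le Q$ for all means and variances.

**Discussion.** Equal weights arise when samples of $n$ workers and $n$ jobs are smoothed with normal kernels, with a separate bandwidth for each observation. The BTWZ bound allows $2n-1$ pairs in each layer. Corollary 2 allows $n$ pairs in total over all layers spaced $1/n$ apart. Increasing transformations of skills leave $\kappa$ unchanged, so the results also cover the lognormal mixtures that BTWZ calibrate.

## 5 Characterizing All Layers Jointly

The *profile* of $h$ is the list of its integrals over the successive intervals between its sign changes. It is empty if $h=0$. Its partial sums are the turning values of $H$, so it determines the number of pairs in every layer. For a finite list of numbers, the profile is obtained by deleting zeros and adding up adjacent entries of the same sign.

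**Definition 3.** Take a tree on the $N$ components in which each link joins a worker component to a job component. A *tour* is a closed walk $v_0,v_1,\dots,v_{2N-2}=v_0$ that uses every link exactly twice. A *tree plan* consists of a tour, masses $d_0,\dots,d_{2N-2}\ge0$, and link amounts $\gamma_e\ge0$ such that
$$w_v=\sum_{k:\,v_k=v}d_k+\sum_{e\ni v}\gamma_e\qquad\text{for every }v. \tag{2}$$
Its profile is that of the list $(\varepsilon_{v_k}d_k)_k$.

The amount $\gamma_e$ represents perfect pairs formed between the two components that $e$ joins. The masses $d_k$ represent mismatched workers and jobs, in order of skill.

**Theorem 2.** *Tree Structure of Excess Supply.* Fix the mixing weights.

1. For all means and variances, the profile of $h$ is the profile of a tree plan.
2. The profile of a tree plan with all $\gamma_e>0$ is the profile of $h$ for some means and variances. For any other tree plan, $h$ can be brought arbitrarily close in $L^1$ to the set of functions with the plan's profile.
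3. Fix a profile of the maximal length $2N-1$. The choices of means and variances that generate it, up to a common increasing affine change of skills, are in one-to-one correspondence with the tree plans that have this profile and all $\gamma_e>0$.

**Discussion.** There are finitely many tours and (2) is linear. Up to an arbitrarily small error, the restrictions that normality and the weights place on the profile are therefore described by finitely many polytopes. Part 3 is also an identification result. A profile of maximal length records no skill levels, yet together with the weights it determines all means and variances up to an affine change and a finite list of alternatives.

## 6 Conclusion

For normal mixtures, the number of pairs that a layer can hold depends on its height and on how the mixing weights can offset one another. We determined this number for all weights and heights, and we described the joint behavior of the layers by trees. Our results leave the variances free. We do not determine the maximum when the variances are prescribed together with the weights.

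## Appendix A Proofs

### A.1 Proof of Lemma 1

For $\delta>0$, set $b_v=\lfloor4\sigma_v^2/\delta^2\rfloor$ and $k_v=\lfloor\mu_v/\delta-b_v/2\rfloor$. By the central limit theorem, the distribution function of $\delta(k_v+\mathrm{Bin}(b_v,\frac12))$ converges uniformly to $\Phi_v$ as $\delta\to0$. Let $(Ay)(k)=\frac12(y(k-1)+y(k))$ for sequences on $\mathbb Z$, and put
$$y=\sum_v\varepsilon_vw_v\,A^{b_v}\mathbf 1_{\{\cdot\,\ge k_v\}}.$$
For small $\delta$, we have $|y(\lfloor x/\delta\rfloor)-H(x)|<\eta$ for all $x$.

Take the components in order of decreasing $b_v$. Then $y$ is built from the zero sequence by two operations: applying $A$, and adding $\varepsilon_vw_v\mathbf 1_{\{\cdot\,\ge k_v\}}$. We claim that at each stage the current sequence equals $(W(t_k))_k$ for nondecreasing times $t_k$ and a nested path $W$ on the components added so far.

The claim holds initially, with a path of length zero. When $A$ is applied, the intermediate value theorem gives $t_k'\in[t_{k-1},t_k]$ at which $W$ equals the average, and these times are nondecreasing. When $v$ is added, insert it into $W$ at time $t_{k_v}$ and increase $t_k$ by $w_v$ for all $k\ge k_v$. Both operations preserve the claim. ∎

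### A.2 Proof of Theorem 1

Consider a netting $S$ of volume $V$. Let $R^+$ and $R^-$ be the total residuals of its worker roots and its job roots. Summing (1) over either side gives
$$V=w(S^+)+R^-=w(S^-)+R^+. \tag{3}$$

A *flow* is a forest whose links join opposite sides and carry positive amounts, such that the amounts at each component in the forest sum to its weight. It may contain one artificial vertex with no such constraint. Root each tree of a flow, at the artificial vertex if the tree contains it. Give every other vertex the amount on the link to its parent, and delete the roots. The result is a netting whose size is the number of links and whose volume is the total amount.

We also use the northwest corner rule. Given positive supplies and demands with the same total, lay out each list as consecutive subintervals of one interval. Link a supply to a demand when they overlap in positive length, with that length as the amount. The links form a forest, and they form a single tree if the two lists share no interior breakpoint.

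**Lemma 2.** *Enlarging a Netting.* Suppose a set $C$ of components contains a netting of size $s$ and volume $V<w(C^-)$. Then it contains a netting of size at least $s+1$ and volume $w(C^-)$. The same holds with the sides exchanged.

*Proof.* Let the netting $S$ have $k$ worker roots. Add an artificial worker $o$. Link each non-root $v$ to its parent, and each job root $v$ to $o$, with amount $r_v$. This gives $s-k$ links and $k+1$ trees, one for each worker root and one for $o$.

Let each worker root supply its residual, and let $o$ supply $w(C^-)-V>0$. By (3), total supply equals the weight of $C^-\setminus S$. Distribute it to these components by the northwest corner rule. This adds at least $k+1$ links. It creates no cycle, because the new links form a forest and meet each old tree in one vertex only.

We obtain a flow with at least $s+1$ links that contains all of $C^-$. Its total amount is $w(C^-)$, so it yields the required netting. ∎

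Call a height *regular* for a nested path if the path does not take that value at an endpoint of any piece.

**Lemma 3.** *Crossings Produce Nettings.* Let $W$ be a nested path on $C$ with any starting height, and let $a$ be regular. If $W$ crosses $a$ downward $k$ times, then $C$ contains a netting of size at least $k$ and volume at most $w(C^-)$. The same holds for upward crossings and $w(C^+)$.

*Proof.* We prove both statements together by induction on $|C|$. The empty case is trivial, and by symmetry it suffices to do the induction step for downward crossings.

Let $b$ label the first piece. Deleting the pieces of $b$ leaves a collection of subpaths. A component $u$ appearing in two of them would give the order $b,u,b,u$. Hence the subpaths are nested paths on disjoint sets, and the union of one netting from each is a netting.

If $b$ has no downward crossing, apply the downward statement to each subpath and take the union.

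Otherwise $b$ is a job component. Let $t'\le t''$ be its first and last crossings. Apply the upward statement to the subpaths between $t'$ and $t''$, and the downward statement to all others. In $[t',t'']$ there is exactly one more downward crossing than upward crossings, and all upward crossings lie in subpaths. The union therefore has size at least $k-1$.

Since $W(t')=W(t'')$, the worker pieces and the job pieces have the same total length within $[t',t'']$. So the volume of the union is at most the job length within $[t',t'']$ plus the job weight of the other subpaths. This sum omits the part of $b$ before $t'$, which has positive length. The volume is thus less than $w(C^-)$, and Lemma 2 completes the step. ∎

*Proof of Theorem 1.* Exchanging the sides changes $H$ to $-H$ and does not affect $K$. We may assume $a>0$.

**Upper bound.** Suppose $\kappa(a)\ge1$. Apply Lemma 1 at points that exhibit all sign changes of $H-a$. This gives a nested path $W$ from height zero to height zero that crosses some regular height $a'\ge a$ exactly $2k\ge2\kappa(a)$ times.

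Among the components that have a crossing, let $b$ be the one whose first piece comes earliest. Let $t^*$ be the first crossing of $b$ if it is a job component, and its last crossing if it is a worker component. Delete $b$ and every component whose first piece precedes that of $b$. The remaining subpaths are nested paths on disjoint sets. Indeed, a deleted component $d$ between two pieces of a remaining component $u$ would give the order $d,u,d,u$.

By the choice of $b$ and $t^*$, the subpaths contain every downward crossing before $t^*$ and every upward crossing after $t^*$. Crossings alternate, starting upward, so there are $k-1$ of these. Apply the downward statement of Lemma 3 to the subpaths before $t^*$ and the upward statement to those after. The union is a netting of size at least $k-1$.

Let $U$ and $D$ be the total lengths before $t^*$ of the worker and job pieces of $W$. Then $U-D=a'$. The volume of the netting is at most $D+(1-U)=1-a'$. The inequality is strict, because $D+(1-U)$ includes a positive part of the deleted piece containing $t^*$. Hence $\kappa(a)\le k\le K(a)$.

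**Attainment.** Take a netting $S$ of size $K(a)-1$ and volume $V<1-a$. Give the worker components outside $S$ a common mean and variance, so that they act as one component $X$. Merge the job components outside $S$ into $Z$ in the same way. By (3), their weights are $1-V+R^-$ and $1-V+R^+$. Make the job roots of $S$ children of $X$ and the worker roots children of $Z$. The roots $X$ and $Z$ then both have residual $1-V>a$.

Let $k_v$ be the number of vertices in the subtree of $v$, including $v$. Let $H_v=\varepsilon_v\sum_u\varepsilon_uw_u\Phi_u$, summed over this subtree. It runs from $0$ at $-\infty$ to $r_v$ at $+\infty$. We claim that for each $y\in(0,r_v)$ the means and variances can be chosen so that $H_v-y$ has signs $-,+,\dots,-,+$ at $2k_v$ increasing points.

The claim is clear for a leaf. Otherwise let $v$ have children $u_1,\dots,u_l$, and choose $H_{u_j}$ by induction for the value $r_{u_j}/2$. With $\Phi$ the standard normal distribution function, define $x_1<\dots<x_l$ by
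$$w_v\Phi(x_j)=y+r_{u_1}+\dots+r_{u_{j-1}}+\tfrac12r_{u_j}.$$
The right sides lie in $(0,w_v)$ by (1). Set
$$H_v(x)=w_v\Phi(x)-\sum_jH_{u_j}\big((x-x_j)/\delta\big).$$
As $\delta\to0$, we have $H_v(x_j+\delta z)-y\to\frac12r_{u_j}-H_{u_j}(z)$ for each $z$. For small $\delta$, child $u_j$ therefore supplies $2k_{u_j}$ points near $x_j$ with signs $+,-,\dots,+,-$. One point far to the left and one far to the right complete the claim.

Apply the claim to $X$ with $y=a$ and to $Z$ with $y=1-V-a$. Put $H(x)=H_X(x)-H_Z(x-L)$. For large $L$, the function $H-a$ has at least $(2k_X-1)+(2k_Z-1)=2K(a)$ sign changes.

The statements about discretizations follow from Section 2.2. ∎

### A.3 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* **Part 1.** By (3), a netting of volume less than $1-|a|$ has $w(S^\pm)<1-|a|$. Hence $|S|\le(n_a-1)+(m_a-1)$.

For equality, let $S$ consist of the $n_a-1$ lightest worker components and the $m_a-1$ lightest job components. We may assume $S$ is nonempty, so that $w(S^+)\ne w(S^-)$ by hypothesis. Balance the two sides with an artificial vertex, placed last on the lighter side. By hypothesis the two lists share no interior breakpoint. The northwest corner rule gives a flow with $|S|$ links and total amount $\max\{w(S^+),w(S^-)\}<1-|a|$.

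**Part 2.** All residuals are positive multiples of $1/Q$, so $|S|<Q(1-|a|)$. If all weights on one side equal $1/Q$, take $\lceil Q(1-|a|)\rceil-1$ of those components as isolated roots.

**Part 3.** The upper bound follows from parts 1 and 2. For the lower bound, take a flow on all components, without an artificial vertex, whose number of links $\ell$ is largest. If it is connected, then $\ell=N-1$.

Otherwise, suppose links $uv$ and $u'v'$ in different trees carry amounts $x<x'$, with $u,u'$ on the worker side. Replace them by links $uv'$, $u'v$, and $u'v'$ carrying $x$, $x$, and $x'-x$. This attaches each half of the first tree to the second by one link, so it gives a flow with $\ell+1$ links, a contradiction. Thus links in different trees carry equal amounts. All amounts then equal $1/\ell$, and $\ell\ge Q$.

In both cases we have a netting of size $\ell\ge\min\{N-1,Q\}$ and volume one. Deleting a root leaves size $\ell-1$ and volume less than one. So $K(a)\ge\ell$ for small $|a|$. ∎

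*Proof of Corollary 2.* Apply Lemma 1 at points that exhibit the sign changes at all heights $a+j/Q$ in $(-1,1)$. Perturb $a$ slightly so that all heights $a+j/Q$ are regular for $W$. Inserting $v$ shifts the later part of a path by a multiple of $1/Q$. It therefore preserves all crossings of $a+Q^{-1}\mathbb Z$ and adds $Qw_v$ new ones. In total, $W$ has $2Q$ such crossings. ∎

### A.4 Proof of Theorem 2, Part 1

Call a profile *admissible* if it is the profile of a tree plan.

**Insertions.** We first show that a path built by insertions has an admissible profile, on the components inserted so far, once both sides are present. All link amounts will be zero.

Let $u_1,\dots,u_r$ be inserted first, all from one side, and let $b$ be the first component from the other side. The path is monotone before $b$ is inserted, so its profile afterward depends only on the insertion time. Lay out the weights of $u_1,\dots,u_r$ in order, and let this time fall in the stretch of $u_i$. Use the star centered at $b$, with a tour that starts and ends at $u_i$ and visits the other leaves in order. Split $w_{u_i}$ at the insertion time between the first and last positions, and give each other leaf its full weight. Put $w_b$ on the visit to $b$ that separates the leaves with index below $i$ from those above.

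A later component $u$ is inserted at a point in the stretch of some position $k$ of the tour. If $v_k$ is on the same side as $u$, we may move the point to the adjacent end of a neighboring position without changing the profile. So assume $v_k$ is on the opposite side. Replace $v_k$ by $v_k,u,v_k$, split $d_k$ at the insertion point, and give $u$ the mass $w_u$.

**Cancellations.** A *cancellation* lowers the absolute values of two adjacent entries of a profile by a common amount, at most the smaller of the two. We show that it preserves admissibility.

Let $k$ be the last position with positive mass in the first entry, and $l$ the first such position in the second. All masses between them are zero. It suffices to treat an amount $c\le\min\{d_k,d_l\}$, since a larger amount is removed in finitely many such steps.

Lower $d_k$ and $d_l$ by $c$ and add a new link $e^*$ from $v_k$ to $v_l$ with amount $c$. Equation (2) still holds. The graph now has one cycle, of even length and possibly of length two. Alternately raise and lower the amounts around it until some link $e$ carries zero. Deleting $e$ leaves a tree and preserves (2).

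It remains to give a tour. Let $C_1$ be the old tour with the stretch from $k$ to $l$ replaced by $e^*$. Let $C_2$ be that stretch, closed by $e^*$. Together these walks use every link twice, and each uses every link of the cycle once. In $C_1$, replace the passage along $e$ by the rest of $C_2$, which joins the ends of $e$. Give the inserted positions mass zero. This is a tour of the new tree, and the positive masses keep their order.

**Limit.** The case $h=0$ is included below by taking $r=0$. Otherwise $h$ has finitely many sign changes $x_1<\dots<x_r$, by the count recalled in Appendix A.5. Take $W$ and $t_k$ from Lemma 1. The increments of $0,W(t_1),\dots,W(t_r),0$ arise from the pieces of $W$ by cancelling opposite moves between consecutive times. Their profile is therefore admissible. For small $\eta$ these increments alternate strictly in sign, and they converge to the profile of $h$ as $\eta\to0$.

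There are finitely many tours and finitely many ways to group consecutive positions into entries. The solutions of (2) form a compact set. A subsequence of the tree plans thus converges to a tree plan with the profile of $h$. ∎

### A.5 Proof of Theorem 2, Parts 2 and 3

In this section the weights are arbitrary positive numbers, and we write $\theta=(w_v,\mu_v,\sigma_v^2)_v$. Let $p_t$ be the centered normal density with variance $t$. Say that component $v$ *enters* at the point $(\mu_v,-\sigma_v^2)$, and for $t\le0$ define
$$h_t(x)=\sum_{v:\,t>-\sigma_v^2}\varepsilon_vw_v\,p_{t+\sigma_v^2}(x-\mu_v).$$
Then $h_0=h$. The function solves $\partial_th_t=\frac12\partial_x^2h_t$ between entry times, and an atom is added at each entry.

**Lemma 4.** *Counting Zeros.*

(a) Let $\nu\ne0$ be a finite signed measure. Suppose the line splits into $s+1$ intervals, possibly single points, on each of which $\nu$ has one sign. Then $\nu*p_t$ has at most $s$ real zeros, counted with multiplicity.

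(b) If the pairs $(\mu_v,\sigma_v)$ are distinct, then $\sum_v(\alpha_v\varphi_v+\beta_v\varphi_v')$ has at most $2N-1$ real zeros unless all coefficients vanish.

*Proof.* Part (a) is classical (Karlin, 1968). The zeros are those of $\int e^{xy/t}e^{-y^2/2t}\,d\nu(y)$. Multiply by $e^{-xb/t}$, where $b$ separates two intervals of opposite sign, and differentiate. Up to a positive factor this replaces $\nu$ by $(y-b)\nu$, which needs one interval fewer. Rolle's theorem and induction give the bound. If $(y-b)\nu=0$, then $\nu$ is a single atom and there are no zeros.

For (b), discard components with $\alpha_v=\beta_v=0$. Run the heat equation, adding $\alpha_v\delta_{\mu_v}+\beta_v\delta'_{\mu_v}$ when $v$ enters. After each entry the solution is nonzero, since its initial datum has a singular part and convolution with $p_t$ is injective. We show by induction over entry times that it has at most $2k-1$ zeros once $k$ components have entered.

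Approximate each added term by one atom, or by two atoms of opposite sign, just to the right of $\mu_v$. At the first entry time, $j$ components give at most $2j-1$ sign changes. At a later entry time, the existing solution has one sign just to the right of $\mu_v$ and at most one atom opposes it. So each component adds at most two sign changes. By (a) and a pointwise limit, the solution has at most $2k-1$ sign changes up to the next entry. Applying (a) again from a slightly earlier time bounds its zeros. ∎

Apply (a) to $h_t$ when the entry points are distinct. The first $j$ simultaneous entrants give at most $j-1$ sign changes, and each later atom adds at most two. This is the known bound of $2k-2$ zeros for $k$ components. Coincident components can be merged, which lowers the bound.

Call $\theta$ *maximal* if $h$ has $2N-2$ sign changes. This is an open condition. For maximal $\theta$, the entry points are distinct and every step of the count is tight. Hence:

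- the first component enters alone;
- after $k$ entries, $h_t$ has exactly $2k-2$ zeros, all simple;
- each later component enters at a point where $h_t$ has strictly the opposite sign.

By the implicit function theorem, the zeros move smoothly between entries and continue across them. Just after $u$ enters, the sign at $\mu_u$ is reversed, so two further zeros emerge from $\mu_u$. The count leaves room for no others.

Label the whole line by the first component. When $u$ enters an interval labelled $v$, label the three resulting intervals $v,u,v$, and assign the two new curves of zeros to the link $uv$. Each curve keeps the same two labels on its sides. At time zero the labels form a tour $T(\theta)$. Let $d_k>0$ be the integral of $|h|$ over the $k$th interval.

**Lemma 5.** *The Tree Plan of a Maximal Mixture.* The tour $T(\theta)$ is locally constant. The masses $d_k$ satisfy (2) for link amounts with
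$$0<\gamma_{uv}\le\int\min\{w_u\varphi_u,w_v\varphi_v\}\,dx. \tag{4}$$

*Proof.* Remove the entry points from the half-plane $t\le0$, and let $\Omega_v$ be the set of points labelled $v$. By the description above, the sets $\Omega_v$ are the connected components of $\{h_t(x)\ne0\}$.

Fix one point in each sign interval at time zero. Join a point labelled $v$ to the entry point of $v$ by a path in $\Omega_v$ that ends with a short vertical segment. Away from the entry points, $h_t(x)$ is jointly continuous in $(x,t,\theta)$. So the sign near the rest of the path survives a small change of $\theta$. On a short vertical segment above the perturbed entry point, the term of $v$ is large and the other terms are bounded, so the sign survives there too. The fixed points keep their labels, and the tour is locally constant.

Now fix $y$, let $\psi(x,t)=p_{-t}(y-x)$, and let $\Omega_v(t)$ be the section of $\Omega_v$ at time $t$. We have $\partial_t\psi=-\frac12\partial_x^2\psi$, and $h_t$ vanishes at the finite endpoints $z$ of $\Omega_v(t)$. Between entry times, integration by parts gives
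$$\frac{d}{dt}\int_{\Omega_v(t)}|h_t|\,\psi\,dx=-\frac12\sum_z|\partial_xh_t(z)|\,\psi(z,t).$$

The integral tends to $w_v\varphi_v(y)$ as $t\downarrow-\sigma_v^2$, because the other terms are bounded near the entry point. It is continuous at later entries, because a component entering inside $\Omega_v$ has the opposite sign and $|h_t|$ stays bounded on $\Omega_v$ near that entry. It tends to $|h(y)|\mathbf 1_{\Omega_v(0)}(y)$ as $t\uparrow0$. Therefore
$$w_v\varphi_v=|h|\mathbf 1_{\Omega_v(0)}+\sum_{e\ni v}g_e,\qquad g_e(y)=\frac12\sum_z\int|\partial_xh_t(z(t))|\,p_{-t}(y-z(t))\,dt,$$
where the last sum runs over the two curves assigned to $e$. Set $\gamma_e=\int g_e>0$. Integrating the identity gives (2). The identity also gives $g_{uv}\le\min\{w_u\varphi_u,w_v\varphi_v\}$, and hence (4). ∎

For a tour $T$, let $U_T$ be the open set of maximal $\theta$ with $T(\theta)=T$, and let $\Psi(\theta)=(d,\gamma)$. Increasing affine changes of skills preserve $U_T$ and $\Psi$. Let $U_T^0$ be the part of $U_T$ in which $v_0$ is standard normal. It has dimension $3N-2$.

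**Lemma 6.** *Parametrization.* For every tour $T$ on $N\ge2$ components, $\Psi:U_T^0\to(0,\infty)^{3N-2}$ is a diffeomorphism.

*Proof.* **Step 1: $\Psi$ is a local diffeomorphism.** Let $z_1<\dots<z_{2N-2}$ be the zeros of $h$. The vector $(w,H(z_1),\dots,H(z_{2N-2}))$ is a linear function of $(d,\gamma)$. This function is invertible. The values $H(z_k)$ and $H(\infty)=\sum\varepsilon_vw_v$ determine $d$, equation (2) then determines $\gamma$ by removing leaves, and the dimensions agree.

The zeros are simple, so they depend smoothly on $\theta$. Since $h(z_k)=0$,
$$\frac{\partial H(z_k)}{\partial\mu_v}=-\varepsilon_vw_v\varphi_v(z_k),\qquad\frac{\partial H(z_k)}{\partial\sigma_v^2}=\tfrac12\varepsilon_vw_v\varphi_v'(z_k).$$
By Lemma 4(b), combinations of the $2N$ functions $\varphi_v,\varphi_v'$ take arbitrary values at any $2N$ points. So these derivatives have rank $2N-2$. The weights are free coordinates, so the differential of $\Psi$ is onto. By affine invariance it remains onto on $U_T^0$.

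**Step 2: $\Psi$ is proper.** Suppose $\theta^j\in U_T^0$ and $\Psi(\theta^j)\to(d,\gamma)$, with all $\gamma_e>0$ and all $d_k\ge0$. By (2), the weights converge to positive limits. By (4), if $(\mu_v,\sigma_v)$ stays in a compact subset of $\mathbb R\times(0,\infty)$, then so do the parameters of each neighbor of $v$. The root is fixed and the tree is connected, so a subsequence converges to some $\theta$.

Along a further subsequence, the zeros converge in $[-\infty,\infty]$. The excess supplies converge pointwise and in $L^1$. On the $k$th limiting interval, $\varepsilon_{v_k}h\ge0$ has integral $d_k$. Thus $h$ has the profile of $(\varepsilon_{v_k}d_k)_k$. If all $d_k>0$, then $\theta$ is maximal, and it lies in $U_T^0$ by Lemma 5.

**Step 3: $U_T$ is nonempty and connected.** We use induction on the number of components, the case of one component being trivial. Let $u\ne v_0$ be a leaf, and let $T'$ be the tour in which $v,u,v$ is replaced by $v$. Let $B$ be the set of triples $b=(\theta',\mu,w)$ with $\theta'\in U_{T'}$, $w>0$, and $\mu$ in the sign interval of $\theta'$ at that position. By induction, $B$ is nonempty and connected.

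For $s>0$, define $\theta(b,s)$ by adding $s$ to all variances in $\theta'$ and giving $u$ weight $w$, mean $\mu$, and variance $s$. For small $s$, locally uniformly in $b$, the old sign changes persist and two new ones appear. Then $\theta(b,s)\in U_T$. Moreover, if $\theta(b,s)\in U_T$, the same holds for all smaller $s$, because the zero count is tight at all times. The set of points $\theta(b,s)$ in $U_T$ is therefore nonempty and connected. It is exactly the part $U_T^u$ of $U_T$ in which $u$ has strictly the smallest variance.

A component that enters last is a leaf other than $v_0$, so the finitely many sets $U_T^u$ have a dense union in $U_T$. For two such leaves $u,u'$, remove both and let them enter together at distinct, correctly ordered points shortly before time zero. This gives a point of $U_T$ in the closures of both $U_T^u$ and $U_T^{u'}$. Hence $U_T$ is connected, and so is its normalization $U_T^0$.

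A proper local diffeomorphism from a nonempty manifold to a connected manifold is a covering. Here the domain is connected and the target is convex, so $\Psi$ is a diffeomorphism. ∎

*Proof of parts 2 and 3.* A profile of length $2N-1$ forces $\theta$ to be maximal, and it forces all masses $d_k$ of a tree plan to be positive. By (2), $\Psi(\theta)$ determines the weights. Applying Lemma 6 to each tour gives part 3.

Now take a tree plan with all $\gamma_e>0$. Raise every $d_k$ by $\eta$, apply Lemma 6, and let $\eta\to0$. Step 2 gives mixtures with exactly the required weights and profile.

For an arbitrary tree plan, raise every $\gamma_e$ by $\eta$. The previous paragraph realizes its profile with weights whose total excess over the prescribed weights is $2(N-1)\eta$. Restoring the prescribed weights changes $h$ by at most $2(N-1)\eta$ in $L^1$. This proves part 2. ∎
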